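# Exponential Convergence of Gradient Ascent in Network Zero-sum Games with Few Strongly Concave Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Ascent diverges in network zero-sum games with linear payoffs, and converges exponentially when every player's payoff is strongly concave. We ask which players need strong concavity. For smooth concave games with nondegenerate interactions along the edges, we give an exact answer in terms of two coloring processes on the graph. One decides whether the last iterate always converges, and the two together decide whether it always converges exponentially. On a path, for instance, one end player suffices. Our rates are global and allow nonlinear interactions. They depend on the duration of the colorings, but not otherwise on the number of players or the dimension. The main tool is a local-to-global theorem for monotone games: if all linearizations are uniformly stable, then Gradient Ascent converges exponentially from every starting point.

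**Keywords:** Network zero-sum games · Last iterate convergence · Zero forcing · Hypocoercivity

## 1 Introduction

Training a Generative Adversarial Network amounts to letting two players run gradient updates against each other. Such players tend to circle the equilibrium, and a common remedy is to regularize one of them [15]. The other gains no curvature, but is damped through her interaction with the first. Architectures with several generators, an encoder or a classifier raise a further question: which of the agents have to be regularized?

Kadan and Fu [14] model these architectures as concave *network zero-sum games* (NZSGs), extending the linear games of Cai et al. [6]. Their results on *Gradient Ascent* (GA) cover two extremes. If all payoffs are linear, GA diverges. If all are smooth and strongly concave, it converges exponentially.

We study the range in between. Only the players in a set $S$ have strongly concave payoffs, and each player's gradient responds nondegenerately to each neighbor's strategy. The behavior of GA over all such games is decided by two properties of $S$, *loop forcing* and *skew forcing* (Section 2).

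- If $S$ is not loop forcing, there is a game in which GA diverges for every fixed step size.
- If $S$ is loop forcing, GA with suitably decreasing steps converges in every game that has an equilibrium.
- If $S$ has both properties, every game has a unique equilibrium, and GA with a small fixed step converges to it exponentially. Both properties are necessary for this.

Let $\kappa$ be the ratio of the smoothness constant to the weakest interaction, and let the two colorings last $\tau_\ell$ and $\tau_s$ rounds. For large $\kappa$, the worst-case rate on every graph lies between $\kappa^{-O(\tau_\ell\tau_s)}$ and $\kappa^{-\Omega(\tau_\ell+\tau_s)}$, and both extremes occur. For ordinary zero forcing sets we find the exact worst-case exponent.

For quadratic payoffs, the proofs are linear algebra. The difficulty lies in nonlinear payoffs. Our hypotheses are preserved when all interactions change sign, so an average of permitted Jacobians may have no interaction at all. The mean value theorem is therefore of no use, and the permitted Jacobians have no common quadratic Lyapunov function. We prove instead a rigidity lemma (Lemma 2). It implies that a slowly converging trajectory nearly obeys the linear dynamics given by the Jacobian at a *single* point. The error bound involves neither the dimension nor third derivatives.

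Section 3 proves the characterization, and Section 4 gives games that show the limits of the rates.

### 1.1 Related Work

The closest results concern two players. Du and Hu [11] prove global exponential convergence when one player is strongly concave and the interaction is bilinear of full rank. Wang and Chizat [19] show that partial curvature generically gives local convergence. Azizian et al. [3] obtain global rates without strong concavity for extragradient and optimistic methods, which supply their own damping. For linear NZSGs, Xue and Bailey [20] reduce gradient-based learning to scalar games, one for each frequency.

Zero forcing comes from minimum rank problems and quantum control [2,5], and its skew variant is from [13]. Trefois and Delvenne [17] characterize strong structural controllability of directed linear systems by a pair of forcing conditions. For quadratic games, our characterization is an antisymmetric block version of theirs. Cuneo et al. [9] use a forcing condition for nonlinear oscillator networks coupled to heat baths.

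Decay caused by partial damping together with a conservative coupling is called hypocoercivity [18]. The hypothesis of our Theorem 3 is a standard criterion for it in linear systems [1]. For nonlinear flows, Dafermos and Slemrod [10] and Holding and Lestas [12] show that the limiting motion is isometric or linear. Lemma 2 can be read as a quantitative, finite-time form of that phenomenon. Centorrino et al. [7] pass from local to global convergence for nonexpansive flows, with a transient that grows with the initial distance. Our bounds are uniform in the starting point, and we know of no earlier result of this kind.

### 1.2 Notations and Mathematical Conventions

Norms are Euclidean or operator norms. The imaginary unit is $\iota$, and $C$ is an absolute constant that may change between occurrences. For a set $B$ of players, $v_B$ is the vector $v$ with all blocks outside $B$ set to zero.

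A map $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$. If $J+J^\top\succeq0$, then $|v|_J=\langle Jv,v\rangle^{1/2}$ is a seminorm. We use Hadamard's theorem: a $C^1$ map $\mathbb R^d\to\mathbb R^d$ whose Jacobians have uniformly bounded inverses is a diffeomorphism.

## 2 Network Zero-sum Games and Forcing Basics

Throughout, $G=(V,E)$ is a connected graph on $n\ge2$ players, and $S\subsetneq V$.

**Definition 1 ([14]).** In a *concave NZSG*, player $i$ chooses $x_i\in\mathbb R^{d_i}$ and receives $p_i(x)=\sum_{j\sim i}p_{ij}(x_i,x_j)$. Each $p_{ij}$ is concave in $x_i$, and $\sum_ip_i\equiv0$.

We assume that all $p_{ij}$ are $C^2$. Put $F(x)=(-\nabla_{x_i}p_i(x))_{i\in V}$, and let $J(x)$ be its Jacobian. The Nash equilibria are the zeros of $F$, and the update rule is
$$x^{t+1}=x^t-\eta_tF(x^t).\tag{GA}$$

**Lemma 1 (cf. [14, Lemma 2]).** *At every point, $J=D+A$, where $D$ is block diagonal and positive semidefinite, $A$ is antisymmetric, and $A_{ij}=0$ unless $i\sim j$. In particular, $F$ is monotone.*

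*Proof.* The diagonal blocks are $-\nabla^2_{x_i}p_i\succeq0$. For $i\ne j$, differentiating $\sum_kp_k=0$ in $x_i$ and $x_j$ gives $J_{ij}+J_{ji}^\top=0$. ∎

**Definition 2.** The game is *admissible* for $(G,S)$, with constants $0<\alpha,\gamma\le L$, if at every point
$$\|J\|\le L,\qquad D_{ii}\succeq\alpha I\ \ (i\in S),\qquad\|A_{ij}v\|\ge\gamma\|v\|\ \ (i\sim j,\ v\in\mathbb R^{d_j}).$$
We write $\kappa=L/\gamma$.

Without a condition like the third, an edge could carry the zero game.

All our examples are built as follows. Take a constant matrix $A$ as in Lemma 1 and convex functions $\phi_i$, and set
$$p_{ij}=-x_i^\top A_{ij}x_j-\frac{\phi_i(x_i)}{\deg i}+\frac{\phi_j(x_j)}{\deg j}.$$
This is a concave NZSG with $F(x)=Ax+(\nabla\phi_i(x_i))_i$. The *quadratic game* of $A$ has $\phi_i=\frac\alpha2\|x_i\|^2$ for $i\in S$ and $\phi_i=0$ otherwise.

**Definition 3.** Color $S$ blue and the other vertices white, and consider three rules.

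- (R1) A blue vertex with exactly one white neighbor turns that neighbor blue.
- (R2) A white vertex with no white neighbor turns blue.
- (R3) A white vertex with exactly one white neighbor turns that neighbor blue.

In each round, all moves available at the start of the round are made. The set $S$ is *zero forcing* if R1 eventually colors all of $V$, *loop forcing* if R1 and R2 do, and *skew forcing* if R1 and R3 do. The respective numbers of rounds are $\tau_z$, $\tau_\ell$ and $\tau_s$.

A zero forcing set is both loop forcing and skew forcing. An end of a path and a side of a grid are zero forcing. The center of a star with at least two leaves, such as a discriminator facing several generators, is loop forcing but not skew forcing. In a complete graph, a loop forcing set omits at most one player.

## 3 Last Iterate Convergence with Few Strongly Concave Players

We say that GA *converges with rate $\lambda$* to $x^*$ if, for every fixed step size $0<\eta\le\lambda/L$, every $x^0$ and every $t$,
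$$\|x^t-x^*\|\le3e^{-\lambda L\eta t}\|x^0-x^*\|.$$
With $\eta=\lambda/L$, the distance then shrinks by a factor $\epsilon$ within $\lceil\lambda^{-2}\log(3/\epsilon)\rceil$ steps.

**Theorem 1.** *(a) Let $S$ be loop forcing, and consider an admissible game with an equilibrium $x^*$. If $\eta_t>0$, $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$, then GA converges to an equilibrium from every starting point. Moreover, with $\tau=\tau_\ell$, taking $N$ steps of size $N^{-(2\tau+1)/(4\tau+1)}/L$ gives*
$$\|F(x^N)\|\le C^\tau\kappa\,(L/\alpha)^{1/(2\tau)}\,N^{-1/(4\tau+1)}\,L\|x^0-x^*\|.$$

*(b) If $S$ is not loop forcing, there are an admissible quadratic game and a point $x^0$ with $F(x^0)\neq0$ such that, for all step sizes, $\|F(x^{t+1})\|^2=(1+\eta_t^2)\|F(x^t)\|^2$.*

**Theorem 2.** *(a) Let $S$ be loop forcing and skew forcing. Then every admissible game has a unique equilibrium, and GA converges to it with rate*
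$$\lambda=\frac\alpha L\,(C\kappa)^{-2\tau_\ell(\tau_s+1)}.$$
*If $S$ is zero forcing, GA converges with rate $\lambda=\frac\alpha L(C\kappa)^{-2\tau_z}$.*

*(b) If $S$ is not skew forcing, there is an admissible game with a unique equilibrium in which no fixed step size gives exponential convergence from every starting point.*

### 3.1 Monotone Games with Stable Linearizations

The results of this subsection do not use the network.

**Theorem 3.** *Let $F:\mathbb R^d\to\mathbb R^d$ be $C^1$, monotone and $L$-Lipschitz. Suppose there are an integer $m\ge0$ and $\mu>0$ such that, at every point $y$, the matrix $M=J(y)/L$ satisfies*
$$\max_{0\le k\le m}|M^kw|_M^2\ge\mu\|w\|^2\quad\text{for all }w.\tag{1}$$
*Then $F$ has a unique zero, and GA converges to it with rate $\lambda=10^{-5}\,324^{-m}\mu$.*

**Corollary 1.** *Let $F$ be $C^1$, monotone and Lipschitz. If all eigenvalues of all its Jacobians have real part at least some $a>0$, then GA converges with a positive rate.*

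For general vector fields, stability of every Jacobian does not imply global convergence of the flow: the Markus–Yamabe conjecture is false [8].

Dividing $F$ by $L$ and multiplying the step sizes by $L$, we assume $L=1$ until the end of Section 3.2. The key step is the following lemma.

**Lemma 2 (Rigidity).** *Let $F$ be $C^1$, monotone and $1$-Lipschitz. Let $Z$ be a bounded random vector, and let $\xi_1,\dots,\xi_r$ be random variables on the same space with mean zero and $|\xi_k|\le1$. With primes denoting an independent copy, put*
$$\mathcal E=\tfrac12\,\mathbb E\langle F(Z)-F(Z'),Z-Z'\rangle,\qquad u_k=\mathbb E[\xi_kZ],\qquad f_k=\mathbb E[\xi_kF(Z)].$$
*Then there is a point $y$ such that $J=J(y)$ satisfies*
$$\sum_{k=1}^r\Big(\|f_k-Ju_k\|^2+|u_k|_J^2\Big)\le60r^2\mathcal E.$$

*Proof.* For $s$ in the cube $[-\frac1{2r},\frac1{2r}]^r$, let $\pi=1+\sum_ks_k\xi_k$. Then $\mathbb E\pi=1$ and $\frac12\le\pi\le\frac32$. Put $\bar Z=\mathbb E[\pi Z]$ and $\bar F=\mathbb E[\pi F(Z)]$. Using Minty's parametrization [16], define $y=y(s)$ by
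$$y+F(y)=\bar Z+\bar F.\tag{2}$$
Since $\|(I+J)v\|\ge\|v\|$, Hadamard's theorem shows that $y(s)$ is well defined and $C^1$.

Let $\delta=\langle F(Z)-F(y),Z-y\rangle\ge0$. Expanding around the weighted means, as in the transportation formula of [4], gives
$$\mathbb E[\pi\delta]=\tfrac12\mathbb E\big[\pi\pi'\langle F(Z)-F(Z'),Z-Z'\rangle\big]+\langle\bar F-F(y),\bar Z-y\rangle.$$
The first term is at most $\frac94\mathcal E$. By (2), the second equals $-\|\bar Z-y\|^2$. Hence $\mathbb E\delta\le\frac92\mathcal E$. So the function
$$g_k(s)=\mathbb E[\xi_k\delta]=\mathbb E[\xi_k\langle F(Z),Z\rangle]-\langle f_k,y\rangle-\langle F(y),u_k\rangle$$
satisfies $|g_k|\le\frac92\mathcal E$ on the cube.

Let $\hat u_k=\partial y/\partial s_k$ and $J=J(y(s))$. Differentiating (2) and $g_k$ gives
$$f_k-J\hat u_k=\hat u_k-u_k,\qquad\partial_kg_k=-\langle f_k,\hat u_k\rangle-\langle J\hat u_k,u_k\rangle.$$
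Taking the inner product of the first identity with $\hat u_k-u_k$, we obtain
$$\|\hat u_k-u_k\|^2+|\hat u_k|_J^2=-\partial_kg_k-\langle f_k,u_k\rangle.\tag{3}$$
The cube has side $1/r$, so the average of $-\partial_kg_k$ over it is at most $9r\mathcal E$. Also,
$$-\langle f_k,u_k\rangle=\tfrac12\mathbb E\big[\xi_k\xi_k'\langle F(Z)-F(Z'),Z-Z'\rangle\big]\le\mathcal E.$$
Thus at some $s$ the sum of (3) over $k$ is at most $10r^2\mathcal E$.

Finally, $f_k-Ju_k=(I+J)(\hat u_k-u_k)$ has norm at most $2\|\hat u_k-u_k\|$, and $|u_k|_J^2\le2|\hat u_k|_J^2+2\|\hat u_k-u_k\|^2$. Each term in the lemma is therefore at most six times the left side of (3). ∎

We apply the lemma to the flow $\dot x=-F(x)$, with a zero of $F$ placed at the origin. By monotonicity, the distance between any two solutions is nonincreasing. Comparing $x(t)$ with the origin and with its own time shifts shows that $\|x(t)\|$ and $\|F(x(t))\|$ are nonincreasing.

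**Proposition 1.** *Let $F$ be as in Lemma 2, with $F(0)=0$. Let $m\ge0$, $T>0$, $R=\|x(0)\|$ and $\theta=12\cdot3^mR/\sqrt T$. There are a Jacobian $J=J(y)$ and a vector $w$ with $\|w\|\le R$ such that $|J^kw|_J\le3^k\theta$ for $0\le k\le m$, and*
$$\|x(T)\|\le2^m(\|w\|+\theta),\qquad\|F(x(T))\|\le2^m(\|Jw\|+\theta).$$

*Proof.* Let $\Gamma_k$ be a sum of $k$ independent exponential variables of mean one, with $\Gamma_0=0$. Independently, let $K$ be uniform on $\{*,0,\dots,m\}$. Put $Z_t=0$ if $K=*$, and $Z_t=x(t+\Gamma_K)$ otherwise.

Every realization of $t\mapsto Z_t$ solves the flow. Hence $\Psi(t)=\frac12\mathbb E\|Z_t-Z_t'\|^2$ has derivative $-2\mathcal E_t$, where $\mathcal E_t$ is the quantity of Lemma 2 for $Z_t$. As $0\le\Psi\le R^2$, some $t\le T$ has $\mathcal E_t\le R^2/(2T)$.

Fix this $t$, and put $z_k=\mathbb E\,x(t+\Gamma_k)$ and $\varphi_k=\mathbb E\,F(x(t+\Gamma_k))$. Apply Lemma 2 with $\xi_k=\mathbf 1_{K=k}-\mathbf 1_{K=*}$ for $0\le k\le m$, so that $u_k=z_k/(m+2)$ and $f_k=\varphi_k/(m+2)$. Since $\sqrt{30}\,(m+1)(m+2)\le12\cdot3^m$, we get one Jacobian $J$ with
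$$\|\varphi_k-Jz_k\|\le\theta,\qquad|z_k|_J\le\theta\qquad(0\le k\le m).$$

Integration by parts against the exponential density gives $z_k+\varphi_k=z_{k-1}$ for $k\ge1$. Hence $\|z_{k-1}-(I+J)z_k\|\le\theta$. Taking $w=z_m$, we have $\|w\|\le R$, and by induction
$$\|z_{m-j}-(I+J)^jw\|\le(2^j-1)\theta\qquad(0\le j\le m).\tag{4}$$
Thus $|(I+J)^jw|_J\le2^j\theta$. The binomial expansion of $J^k=((I+J)-I)^k$ now gives $|J^kw|_J\le3^k\theta$.

The last two claims follow from (4) with $j=m$, because $\|x(T)\|\le\|z_0\|$ and $\|F(x(T))\|\le\|\varphi_0\|\le\|Jz_0\|+\theta$. ∎

A standard estimate transfers these bounds to GA.

**Lemma 3.** *Start GA and the flow at the same point, of norm $R$. Let $T=\sum_{t<N}\eta_t$, and suppose $Q=\sum_{t<N}\eta_t^2\le1$. Then $\|x^t\|\le e^{Q/2}R$ for $t\le N$, and $\|x^N-x(T)\|\le QR$.*

*Proof.* Monotonicity gives
$$\|x^{t+1}\|^2\le(1+\eta_t^2)\|x^t\|^2,\tag{5}$$
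which proves the first claim. The flow from $x^t$ has speed at most $\|x^t\|$, so after time $\eta_t$ it is within $\frac12\eta_t^2\|x^t\|$ of $x^{t+1}$. The flow does not enlarge these errors, and their sum is at most $\frac12Qe^{Q/2}R\le QR$. ∎

*Proof of Theorem 3.* Since $|J^kw|_J^2\le\|Jw\|\|w\|$, condition (1) gives $\|J^{-1}\|\le1/\mu$ and $\mu\le1$. By Hadamard's theorem $F$ has a unique zero, which we place at the origin.

In Proposition 1, condition (1) gives $\|w\|\le3^m\theta/\sqrt\mu$. Hence
$$\|x(T)\|\le24\cdot18^mR/\sqrt{\mu T}.$$
This is at most $R/4$ once $T\ge T_0=(96\cdot18^m)^2/\mu$.

Let $\eta\le\lambda$, and note that $\lambda\le1/(8T_0)$. For $N=\lceil T_0/\eta\rceil$ we have $T_0\le N\eta\le2T_0$ and $Q\le\frac14$. By Lemma 3, every $N$ steps halve the norm. Therefore
$$\|x^t\|\le e^{1/8}\,2^{-\lfloor t/N\rfloor}R\le3e^{-\lambda\eta t}R.\qquad∎$$

*Proof of Corollary 1.* The matrices $J$ with $\|J\|\le1$, $J+J^\top\succeq0$ and spectrum in $\{\operatorname{Re}z\ge a\}$ form a compact set. Suppose that $|J^kw|_J=0$ for all $k<d$, for such a $J$ and a unit vector $w$. Then the vectors $J^kw$ span an invariant subspace on which $J$ is antisymmetric. This gives an eigenvalue with zero real part, a contradiction. By compactness, (1) holds with $m=d-1$ and some $\mu>0$. ∎

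### 3.2 Forcing Sets

We now verify (1) for admissible games. With $L=1$ we have $\gamma=1/\kappa$, $\|A\|\le1$ and $0\preceq D\preceq I$. In particular, $\|Dv\|\le|v|_J$ and $\sqrt\alpha\|v_S\|\le|v|_J$.

**Lemma 4.** *Let $J=D+A$ be a Jacobian of an admissible game. Suppose $|J^kw|_J\le\zeta$ for $0\le k\le m$, and put $\sigma=(m+1)\zeta/\sqrt\alpha$.*

*(a) If $S$ is zero forcing and $m=\tau_z$, then $\|w\|\le(3\kappa)^{\tau_z}\sigma$.*

*(b) If $S$ is loop forcing and $m=2\tau_\ell$, then $\|Aw\|\le3\kappa\,\sigma^{1/\tau_\ell}\|w\|^{1-1/\tau_\ell}$.*

*(c) If $S$ is skew forcing, then $\|w\|\le(3\kappa)^{\tau_s}\max(\|Aw\|,\|w_S\|)$.*

*Proof.* The identity $J^{k+1}w-A^{k+1}w=A(J^kw-A^kw)+DJ^kw$ gives $\|J^kw-A^kw\|\le k\zeta$. Hence $\|(A^kw)_S\|\le\sigma$ for $k\le m$.

Consider a round that starts with blue set $B$. Let $P$ be the set colored by R1 or R3. For each $j\in P$, choose a vertex $i$ that forces it, and let $H$ be the set of chosen vertices. These are distinct, since each has only one white neighbor. For every vector $v$ we have $A_{ij}v_j=(Av)_i-(Av_B)_i$, so
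$$\|v_P\|\le\kappa\big(\|(Av)_H\|+\|v_B\|\big).\tag{6}$$
All neighbors of the set $P'$ colored by R2 lie in $B$, so
$$\|(Av)_{P'}\|\le\|v_B\|.\tag{7}$$

Let $B_r$ be the blue set after $r$ rounds. In (a) and (b) we have $H\subseteq B$. We claim that
$$\|(A^kw)_{B_r}\|\le(3\kappa)^r\sigma,$$
for $0\le k\le m-r$ in case (a), and for $r\le k\le m-r$ in case (b). This holds for $r=0$. For the induction step, apply (6) to $A^kw$ and, in case (b), apply (7) to $A^{k-1}w$. The squared bound grows by a factor of at most $1+4\kappa^2+1\le9\kappa^2$.

Taking $r=\tau_z$ and $k=0$ proves (a). Taking $r=k=\tau_\ell$ gives $\|A^{\tau_\ell}w\|\le(3\kappa)^{\tau_\ell}\sigma$. Jensen's inequality for the spectral measure of $-A^2\succeq0$ gives $\|Aw\|^{\tau_\ell}\le\|A^{\tau_\ell}w\|\,\|w\|^{\tau_\ell-1}$, which proves (b). For (c), apply (6) to $w$ in each round, using $\|(Aw)_H\|\le\|Aw\|$. ∎

*Proof of Theorem 2(a).* If $S$ is zero forcing, Lemma 4(a) gives (1) with $m=\tau_z$ and $\mu=\alpha(m+1)^{-2}(3\kappa)^{-2\tau_z}$.

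In the general case, take $m=2\tau_\ell$ and a unit vector $w$. If $\sigma\le1$, parts (b) and (c) give $1\le(3\kappa)^{\tau_s+1}\sigma^{1/\tau_\ell}$. So in all cases $\sigma\ge(3\kappa)^{-\tau_\ell(\tau_s+1)}$, and (1) holds with
$$\mu=\alpha(m+1)^{-2}(3\kappa)^{-2\tau_\ell(\tau_s+1)}.$$
Theorem 3 gives both rates. ∎

*Proof of Theorem 1(a).* Place $x^*$ at the origin. Apply Proposition 1 with $m=2\tau$, and Lemma 4(b) with $\zeta=3^m\theta$, so that $\sigma\le C^\tau R/\sqrt{\alpha T}$. Since $\|Jw\|\le\|Aw\|+\theta$, for $T\ge1$ we get $\|F(x(T))\|\le C^\tau\kappa R(\alpha T)^{-1/(2\tau)}$. In the setting of Lemma 3, therefore,
$$\|F(x^N)\|\le C^\tau\kappa R(\alpha T)^{-1/(2\tau)}+QR.\tag{8}$$
The stated step size gives $T=N^{2\tau/(4\tau+1)}$ and $Q=N^{-1/(4\tau+1)}$, which proves the rate.

For square-summable steps, (5) shows that the iterates are bounded and that their distance to each equilibrium converges. Apply (8) with $x^s$ as the starting point, and let $N\to\infty$ and then $s\to\infty$. This gives $F(x^t)\to0$. Any cluster point is thus an equilibrium. The distance to it converges, so the whole sequence converges to it. ∎

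*Remark 1.* The bound on $A_{ij}$ was used only when $i$ forces $j$. For two players with $S=\{1\}$, it is enough that $A_{12}$ be uniformly injective. This extends the exponential convergence in [11] to nonlinear $C^2$ interactions.

*Remark 2.* Optimism removes the need for loop forcing. If $S$ is skew forcing and $\|w\|=1$, then Lemma 4(c) and $|w|_J^2\le\|Jw\|$ give $1\le2(3\kappa)^{\tau_s}\sqrt{\|Jw\|/\alpha}$. The singular values of $J$ are thus bounded away from zero. For monotone Lipschitz fields with this property, Optimistic Gradient Ascent with a small fixed step converges exponentially [3].

### 3.3 Sets That Do Not Force

In both constructions strategies lie in $\mathbb R^2$ and $\alpha=1$. Given nonzero reals $c_{ij}$ for all ordered adjacent pairs, put
$$A_{ij}=\begin{pmatrix}0&-c_{ji}\\c_{ij}&0\end{pmatrix}.$$
These blocks are invertible, and $A_{ji}=-A_{ij}^\top$. Let $U\neq\emptyset$ be the set that remains white when the coloring stops. It is disjoint from $S$.

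*Proof of Theorem 1(b).* Every vertex of $U$ has a neighbor in $U$, and no vertex outside $U$ has exactly one. For $i\in U$, let $v_i$ be the square root of the number of neighbors of $i$ in $U$. Put $v_i=0$ elsewhere.

We choose $c$ symmetric. On edges inside $U$, let $c_{ij}=1/(v_iv_j)$. For each $i\notin U$, choose nonzero values on its edges to $U$ so that $\sum_jc_{ij}v_j=0$. Give the remaining edges the value $1$. Then $\sum_jc_{ij}v_j=v_i$ for every $i$.

Identify $\mathbb R^2$ with $\mathbb C$, so that $A_{ij}$ is multiplication by $\iota c_{ij}$. In the quadratic game, $F(zv)=\iota zv$ for all $z\in\mathbb C$. Starting from $x^0=v$, each step multiplies $x^t$ and $F(x^t)$ by $1-\iota\eta_t$. ∎

*Proof of Theorem 2(b).* No vertex has exactly one neighbor in $U$, so we can choose $c$ with $\sum_{j\in U,\,j\sim i}c_{ij}=0$ for every $i$. Let $v_i=(1,0)$ on $U$ and $v_i=0$ elsewhere. Then $Av=0$.

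Start from the quadratic game, and add $\psi(x_{i1})+\psi(x_{i2})$ to every $\phi_i$, where $\psi'(s)=s^3/(1+s^2)$. The game is admissible. Since $\langle F(x),x\rangle>0$ for $x\ne0$, its only equilibrium is $0$.

On the line through $v$, GA reads $s_{t+1}=s_t-\eta\psi'(s_t)$. If $0<s_0<\eta^{-1/2}$, then $s_t$ decreases to $0$ and $s_{t+1}/s_t\to1$. ∎

## 4 Examples

In this section we show that the forcing times govern the rate on every graph, and that the exponents in Theorem 2 cannot be improved in general. Quadratic games suffice for both purposes.

### 4.1 A Slow Game on Every Graph

**Theorem 4.** *Let $G$ have maximum degree $\Delta$, let $S$ be loop forcing and skew forcing, and let $\tau=\max(\tau_\ell,\tau_s)$. For every $\kappa\ge\max(2,\Delta)^{14}$, there is an admissible quadratic game with $L/\alpha\le L/\gamma=\kappa$ in which every rate of GA is at most $\kappa^{-\tau/28}$.*

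On a family of graphs of bounded degree, with $\kappa$ large, the rate is therefore bounded away from zero exactly when both forcing times are bounded.

*Proof.* Let $q=\kappa^{1/14}$, and consider a coloring that lasts $\tau$ rounds. Let $t_i$ be the round in which $i$ is colored, with $t_i=0$ on $S$. Fix a vertex $o$ with $t_o=\tau$. Define the *height* of $i$ and an error weight by
$$h_i=\min\big(t_i,\ \tau-\operatorname{dist}(i,o)\big),\qquad\varepsilon_i=q^{\min(0,\,\tau-\operatorname{dist}(i,o))}.$$
At most $q^r$ vertices lie at distance $r$ from $o$, so $\sum_i\varepsilon_i^2\le3q^\tau$. For each $i$, fix a neighbor $i^*$ of greatest height.

Strategies lie in $\mathbb C^2=\mathbb R^4$. We take $\alpha=1$ and
$$A_{ij}=\iota\begin{pmatrix}b_{ij}&c_{ji}\\c_{ij}&e_{ij}\end{pmatrix},\qquad v_i=(a_i,0),$$
with real entries, $a_i>0$ and $b_{ij}=b_{ji}\ge0$. The sign $e_{ij}=e_{ji}=\pm1$ is chosen so that the $2\times2$ determinant has modulus $b_{ij}+|c_{ij}c_{ji}|$.

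All $c_{ij}$ are initially $1$. To *balance* $i$ means to reset $c_{ii^*}$ so that $\sum_{j\sim i}c_{ij}a_j=0$.

*Skew coloring.* Put $a_i=q^{h_i}$ and $b_{ij}=0$. Balance every $i$ with $h_{i^*}\ge2$. Such an $i$ did not force $i^*$ in round $t_{i^*}-1$, so it has another neighbor $j$ with $t_j\ge t_{i^*}-1$. Then $h_j\ge h_{i^*}-2$, and so $q^{-2}\le|c_{ii^*}|\le q$.

At an unbalanced $i$ we have $\sum_{j\sim i}a_j\le q^2\varepsilon_i$, and on $S$ we have $a_i=\varepsilon_i$. Thus $\|(Jv)_i\|\le2q^2\varepsilon_i$ for all $i$, while $\|v\|\ge q^\tau$.

*Loop coloring.* The heights have two properties.

1. Every $i$ has $h_{i^*}\ge h_i-1$. Indeed, by R2 it has a neighbor $j$ with $t_j\ge t_i-1$.
2. If $j\sim i$ and $h_j\ge h_i+2$, then $i$ has another neighbor of height at least $h_j-2$. Indeed, adjacent distances differ by at most one, so $h_i=t_i\le t_j-2$. Thus $i$ was blue at the start of round $t_j-1$ and did not force $j$.

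Put
$$a_i^2=\sum_{j\sim i}q^{2\min(h_i,h_j)},\qquad b_{ij}=\frac{q^{2\min(h_i,h_j)}}{a_ia_j}\le1,$$
and balance every vertex. Then $Av=\iota v$. By property 1, $q^{h_i-1}\le a_i\le q^{h_i+1}$, so $|c_{ij}|\le q^3$.

If $|h_i-h_j|\le1$, then $b_{ij}\ge q^{-3}$. If $h_j\ge h_i+2$, then $c_{ji}=1$ by property 1, and $|c_{ij}|\ge q^{-4}$ by property 2. Also, $(J-\iota)v=v_S$ has blocks of norm at most $q\varepsilon_i$, while $\|v\|\ge q^{\tau-1}$.

*Conclusion.* In both cases each $2\times2$ block has entries of modulus at most $q^3$ and determinant of modulus at least $q^{-4}$. The game is therefore admissible with $L=q^6$ and $\gamma=q^{-8}$. For $\omega=0$ or $\omega=1$,
$$\|(J-\iota\omega)v\|\le2\sqrt3\,q^{2-\tau/2}\|v\|.$$
If GA has rate $\lambda$, letting $\eta\to0$ gives $\|e^{-tJ}\|\le3e^{-\lambda Lt}$. Integrating gives $\|(J-\iota\omega)^{-1}\|\le3/(\lambda L)$. Hence $\lambda\le6\sqrt3\,q^{-4-\tau/2}\le q^{-\tau/2}$. ∎

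### 4.2 Effect of the Graph on the Exponent

The *halving time* of a step size sequence is the least $t$ such that $\|x^t-x^*\|\le\frac12\|x^0-x^*\|$ for all $x^0$. The next bounds hold for all real step sizes, including varying and negative ones.

**Theorem 5.** *(a) Let $G$ be a path on $2\tau+2$ vertices and let $S$ be its two ends, so that $\tau_z=\tau$. For $\alpha,\gamma\le L/24$, some admissible game has halving time at least $\frac1{40}(L/\alpha)^2(\kappa/3)^{4\tau}$.*

*(b) For $n=4k$ there is a tree on $n$ vertices in which a single vertex $S$ is loop forcing and skew forcing. For $\alpha=L/4$ and $\kappa\ge64$, some admissible game on it has halving time at least $\frac16(\kappa/32)^{n(n-2)/4}$.*

Part (a) matches the bound $(L/\alpha)^2(C\kappa)^{4\tau_z}$ from Theorem 2, up to the value of $C$. Since $\tau_\ell,\tau_s<n$, part (b) shows that the product of the two times cannot be replaced by their sum. For large $\kappa$, the worst halving time over networks of $n$ players is $\kappa^{\Theta(n^2)}$.

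*Proof.* We use scalar players and $L=1$. An edge of *weight* $c$ has $A_{ij}=-A_{ji}=c$.

Let $z\ne0$ be an eigenvalue of $J$ with unit eigenvector $v$. Then $\operatorname{Re}z=\alpha\|v_S\|^2$. Put $\rho=\operatorname{Re}z/|z|$. Every real $\eta$ has $|1-\eta z|^2\ge1-\rho^2$, so the halving time is at least $\frac34\rho^{-2}$.

(a) Give the middle edge weight $\frac12$ and all other edges weight $\gamma$. The middle edge alone gives a normal matrix with spectrum $\{0,\pm\iota/2\}$. The rest of $J$ has norm at most $2\gamma+\alpha\le\frac18$. By the Bauer–Fike theorem and continuity of eigenvalues, $J$ has an eigenvalue with $|z|\ge\frac38$.

Number the vertices $0,1,\dots$ from either end. Rows $0,\dots,\tau-1$ of $Jv=zv$ give, inductively, $(|z|-\frac1{24})|v_j|\le\gamma|v_{j+1}|$. Hence $|v_j|\le3\gamma|v_{j+1}|$ for $j<\tau$. So $\|v_S\|^2\le2(3\gamma)^{2\tau}$ and $\rho\le\frac{16}3\alpha(3\gamma)^{2\tau}$, which gives the bound.

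(b) Take a path $s_1,\dots,s_k,r_1,\dots,r_{2k}$, attach a leaf to each $s_j$, and let $S=\{s_1\}$.

In the loop coloring, each blue $s_j$ lets its leaf turn blue and then forces the next vertex. The tail $r_1,\dots,r_{2k}$ follows by R1. In the skew coloring, the leaves force all $s_j$. The even $r_j$ force the odd ones starting from the far end, and the odd ones force the even ones starting from the near end. Finally, each $s_j$ forces its leaf.

Give the edges $r_{2j-1}r_{2j}$ weight $\gamma$, and all other edges weight $\beta=\frac14$. Then $\|J\|\le1$. Since $G$ is a tree,
$$\det(uI+J)=\sum_{\text{matchings }M}\ \prod_{ij\in M}A_{ij}^2\prod_{i\text{ uncovered}}(u+D_{ii}).$$
By parity, the constant term comes only from the unique perfect matching, and equals $\beta^{2k}\gamma^{2k}$. The leaf edges together with the edges $r_{2j}r_{2j+1}$ show that the coefficient of $u^2$ is at least $\beta^{4k-2}$.

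The ratio of these coefficients is the second elementary symmetric function of the inverse eigenvalues of $J$. So some eigenvalue $z\neq0$ satisfies
$$\omega:=|z|/\beta\le n(\gamma/\beta)^k\le(16/\kappa)^k\le\tfrac14.$$

The entry of $v$ at the leaf of $s_j$ has modulus $|v_{s_j}|/\omega$. Write $s_{k+1}=r_1$. The row of $s_j$ gives, inductively, $(\omega^{-1}-\omega-1)|v_{s_j}|\le|v_{s_{j+1}}|$. Hence $|v_{s_j}|\le2\omega|v_{s_{j+1}}|$, and
$$\rho\le(2\omega)^{2k}/\omega\le2(32/\kappa)^{k(2k-1)}.$$
Since $2k(2k-1)=n(n-2)/4$, the bound follows. ∎

## 5 Conclusion

We characterized the sets of players whose strong concavity makes Gradient Ascent converge, and converge exponentially, in every smooth concave NZSG with nondegenerate edges. One regularized player can stabilize a network of any size, at a cost governed by the time her influence needs to propagate. Theorem 3 is not specific to networks, and turns uniform local stability into global exponential convergence in any smooth monotone game.

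Several questions remain. We have not determined the exact exponent of $\kappa$ for each individual graph, and we do not claim that the polynomial rate in Theorem 1 is sharp. Our necessity proofs use two-dimensional strategies, so the characterization for scalar players is open. Constrained strategy sets would need a form of Lemma 2 that accounts for the boundary.
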